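# Chvátal-Gomory closures of 0-1 semidefinite programs can have doubly exponentially many facets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Integer programs are commonly solved by relaxing the feasible set to a convex set $K$ and then removing fractional points. If $c$ and $d$ are integral and $c'x<d+1$ on $K$, then every integer point of $K$ satisfies $c'x\le d$. Such an inequality is a Chvátal-Gomory (C-G) cut. The points that satisfy all C-G cuts form the closure of $K$. The rank of an inequality is the number of times the closure must be taken before the inequality becomes valid.

The closure of a rational polyhedron is defined by cuts of polynomial encoding length [15]. It therefore has at most exponentially many facets, and a point outside it always violates a short cut, although finding one is NP-hard [8].

Çezik and Iyengar [3] carried the C-G procedure over to 0-1 semidefinite programs (SDPs). They showed that the subtour elimination inequalities of the traveling salesman problem (TSP) are rank-1 cuts of the algebraic connectivity constraint of Cvetković et al. [6]. They also proposed rank-1 cuts as a general way for a small SDP to stand in for exponentially many inequalities. We ask how many inequalities a small 0-1 SDP can generate in this way, and how long they can be.

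The closure of a compact convex set is a rational polytope, by a theorem of Dadush, Dey and Vielma [7]; see also [2]. The separation of conic C-G cuts was left open in [4]. De Meijer and Sotirov [13] gave separation routines for several classes of 0-1 SDPs. Recently Wei, Xu and Yu [17] considered the basic semidefinite relaxation of integer quadratic programming, and proved that every rational point outside its closure violates a cut of polynomial length. We know of no earlier example in which a 0-1 SDP needs cuts of superpolynomial length.

In Section 2, we construct a 0-1 SDP with $n$ variables, $O(n)$ blocks of order at most two and bounded integer data, whose closure has $2^{2^{\Omega(n)}}$ facets. A linear program of the same size has a closure with $2^{O(n\log n)}$ facets, and a 0-1 polytope has at most $2^{n^2}$. In our example, a half-integral point can be separated from the closure only by inequalities with $2^{\Omega(n)}$ bits. Thus exact separation, with output written in binary, is unconditionally impossible in polynomial time.

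In Section 3, we show that the growth stops at doubly exponential for every 0-1 SDP with integer data and no continuous variables. For these programs we also prove that allowing only cuts of polynomial length raises the rank of any inequality by at most one, and this extra round is sometimes necessary. With continuous auxiliary variables, the same restriction can raise the rank from $1$ to $\Omega(\sqrt n)$.

In Section 4, we return to the TSP on $\nu$ cities. Adding one valid semidefinite constraint of order $O(\nu)$ to the algebraic connectivity relaxation can produce a closure with $2^{2^{\Omega(\nu)}}$ facets. On the other hand, a constraint in the edge variables that generates the subtour inequalities must have order $\Omega(\nu)$. The constraint used in [3] is therefore optimal up to a constant factor.

## 2 Semidefinite programs with doubly exponential closures

In this paper the relaxation of a 0-1 SDP is a set
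$$K=\Big\{x\in\mathbf R^n:\ F(x)=F_0+\sum_{i=1}^n x_iF_i\succeq 0\Big\},\tag{1}$$
where the $F_i$ are symmetric integer matrices of order $m$. The bounds $0\le x_i\le 1$ are included among the diagonal blocks of $F$. We write $\sigma\ge\max(m,n)$ for the encoding length of $F$.

A *cut* of a compact convex set $K$ is an inequality $c'x\le d$ with $(c,d)\in\mathbf Z^{n+1}$ such that $c'x<d+1$ on $K$. The closure is denoted by $K^{(1)}$, and we put $K^{(0)}=K$ and $K^{(t+1)}=(K^{(t)})^{(1)}$.

For the set (1), this is the closure produced by the procedure of [3], which derives
$$\lfloor Z\bullet F_0\rfloor+\sum_i\lceil Z\bullet F_i\rceil x_i\ge0$$
from a multiplier $Z\succeq0$. Each such inequality is a cut in our sense. Conversely, the bounds make the dual of $\max\{c'x:x\in K\}$ strictly feasible. So for each cut there is a $Z\succeq0$ with $Z\bullet F_i=-c_i$ and $Z\bullet F_0<d+1$.

### 2.1 Cuts based on repeated squaring

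Khachiyan's well-known example (see [14]) produces doubly exponential numbers in an SDP by repeated squaring. This alone does not give long cuts in the unit cube, because a variable that is forced to be positive is rounded up to $1$ by a cut with a unit coefficient. We therefore apply the squaring to sums of two variables, so that the tiny values occur only near a corner of the cube. We then use a parabola to turn a tiny slack into a large coefficient.

Fix $k\ge1$ and let $T=2^{2^{k+2}}$. There are $n=2k+11$ variables, all in $[0,1]$:
$$\xi_1,\xi_2,\xi_3,\qquad a_i,b_i\ \ (0\le i\le k),\qquad s_j^+,s_j^-,y_j\ \ (j=1,2).$$
We use the abbreviations
$$\theta=\xi_1+\xi_2+\xi_3-\tfrac32,\qquad u_i=\tfrac14(a_i+b_i),\qquad s_j=s_j^+-s_j^- .$$
For the rest of this section, $K$ is defined by the bounds and the constraints
$$\begin{array}{rcll}
u_0&\ge&\frac1{16},\\[2pt]
u_{i+1}&\ge&u_i^2,&0\le i<k,\\[2pt]
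y_j&\ge&s_j^2,&j=1,2,\\[2pt]
|\theta|&\le&\frac12-\frac1{16}u_k+\frac12(s_1+s_2).
\end{array}\tag{2}$$
The quadratic constraints are the blocks
$$\begin{bmatrix}1&a_i+b_i\\ a_i+b_i&4(a_{i+1}+b_{i+1})\end{bmatrix}\succeq0,\qquad \begin{bmatrix}1&s_j\\ s_j&y_j\end{bmatrix}\succeq0 .$$
Multiplying the first line of (2) by $16$ and the last by $64$ puts $K$ in the form (1), with $m=O(n)$ and entries of absolute value at most $128$. The first two lines imply $u_i\ge2^{-2^{i+2}}$, and they hold when all these bounds are tight. In particular, $u_k\ge1/T$ on $K$.

Write $x=(q,y)$, where $q$ collects the variables other than $y_1,y_2$. Let $q^*=\frac12\mathbf 1$ and $p=(q^*,0)$. Then $p\in K$. Define
$$\mathcal M=\Big\{M\in\mathbf Z^2:\ M_1,M_2>0,\ \ \frac1{M_1}+\frac1{M_2}<\frac1T\Big\}.$$
Both coordinates of every $M\in\mathcal M$ exceed $T$. For $M\in\mathcal M$ and $x\in K$,
$$\pm\theta+\tfrac12-M'y\ \le\ 1-\frac1{16T}+\sum_{j}\Big(\frac{s_j}2-M_js_j^2\Big)\ \le\ 1-\frac1{16T}+\sum_j\frac1{16M_j}\ <\ 1 .$$
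The affine functions $\pm\theta+\frac12$ have integer coefficients, so we have proved the following.

**Lemma 1** *For every $M\in\mathcal M$, both inequalities $\pm\theta+\frac12\le M'y$ are cuts of $K$.*

### 2.2 The remaining cuts

We must show that no other cuts make these redundant. Call $c\in\mathbf Z^n$ *exceptional* if
$$c'x=\pm(\xi_1+\xi_2+\xi_3)+g_1s_1+g_2s_2-M'y\qquad\text{with } g\in\mathbf Z^2,\ M\in\mathcal M .$$
The first steps of the next proof follow the half-integral rounding argument of Chvátal, Cook and Hartmann [5].

**Lemma 2** *If $c\in\mathbf Z^n$ is not exceptional, there is an $x\in K$ with $y_1+y_2\le\frac12$ and $c'x\ge\lceil c'p\rceil$.*

*Proof.* If $c'p$ is an integer, take $x=p$. Otherwise it suffices to find $x$ with $c'(x-p)\ge\frac12$. Each of the following changes to $p$ gives a point of $K$ with $y=0$.

1. Set a single $a_i$ or $b_i$ to $0$ or to $1$. Then $u_i\in\{\frac18,\frac38\}$ and the other $u$'s equal $\frac14$. This is feasible because $(\frac38)^2\le\frac14$ and $\frac1{16}\le\frac18$.
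2. Set a pair $(s_j^+,s_j^-)$ to $(0,0)$ or to $(1,1)$.
3. Set a pair $(\xi_i,\xi_j)$ to $(1,0)$ or to $(0,1)$.

One of these changes gains at least $\frac12$, unless
$$c'x=t(\xi_1+\xi_2+\xi_3)+g_1s_1+g_2s_2-M'y$$
for some integers $t,g_j,M_j$. In that case $t$ is odd, because $c'p=3t/2$ is not an integer. If $|t|\ge3$, move $\xi$ so that $\theta=\frac14\operatorname{sign}(t)$. This is feasible and gains at least $\frac34$.

There remains the case $t=\pm1$ and $M\notin\mathcal M$. Either some $M_j\le0$, or $1/M_1+1/M_2\ge1/T$. In both cases there are $\rho_1,\rho_2\ge0$ with $\rho_1+\rho_2=1/T$ and $M_j\rho_j\le1$. Choose $x$ in the cube with
$$u_i=2^{-2^{i+2}},\quad s_j=\frac{\rho_j}4\operatorname{sign}\big(g_j+\tfrac12\big),\quad y_j=s_j^2,\quad t\theta=\frac12-\frac1{16T}+\frac{s_1+s_2}2 .$$
The last quantity lies in $(0,1)$, so such a point exists and belongs to $K$. It has $y_1+y_2\le 1/(16T^2)$. Since $|g_j+\frac12|\ge\frac12$,
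$$c'(x-p)=\frac12-\frac1{16T}+\sum_j\Big(\big(g_j+\tfrac12\big)s_j-M_js_j^2\Big)\ge\frac12-\frac1{16T}+\sum_j\Big(\frac{\rho_j}8-\frac{\rho_j}{16}\Big)=\frac12 .\qquad\square$$

The two lemmas determine a planar section of the closure exactly.

**Lemma 3** *The set $\{y:(q^*,y)\in K^{(1)}\}$ equals*
$$Y=\{y\in[0,1]^2:\ M'y\ge\tfrac12\ \text{ for all }M\in\mathcal M\}.$$

*Proof.* The section is contained in $Y$ by Lemma 1. Conversely, let $y\in Y$, and let $c'x\le d$ be a cut with $c=(e,-M)$.

Suppose that $c$ is exceptional. Then $c'p=\pm\frac32$ and $c'p<d+1$, so $d\ge c'p-\frac12$. Hence $c'(q^*,y)=c'p-M'y\le d$.

Otherwise, split $M=M^+-M^-$ into positive and negative parts. The vector $(e,-M^+)$ is not exceptional either, so Lemma 2 gives a point $(\hat q,\hat y)\in K$ with $e'\hat q-(M^+)'\hat y\ge\lceil e'q^*\rceil$. Raise $\hat y_j$ to $1$ whenever $M_j<0$. The point stays in $K$, and its value under $c$ is at least the integer $\lceil e'q^*\rceil+M_1^-+M_2^-$. Therefore
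$$d\ \ge\ \lceil e'q^*\rceil+M_1^-+M_2^-\ \ge\ c'(q^*,y).\qquad\square$$

### 2.3 The size of the closure

The set $\mathcal M$ consists of the lattice points above a hyperbola, and each vertex of its convex hull gives an edge of $Y$. This leads to our main result.

**Theorem 1** *Let $k\ge 1$, $n=2k+11$ and $T=2^{2^{k+2}}$, and let $K\subseteq[0,1]^n$ be given by (2).*

*(i) The polytope $K^{(1)}$ has at least $\sqrt T/8=2^{2^{k+1}-3}$ facets.*

*(ii) The half-integral point $p$ lies in $K\setminus K^{(1)}$. If $(c,d)$ is integral and $c'x\le d$ is valid for $K^{(1)}$ but violated by $p$, then $\|c\|_\infty\ge T$.*

*(iii) The set $\bar K=K\cap\{y_1+y_2\le\frac12\}$ has empty closure, but $p$ satisfies every cut of $\bar K$ with $\|c\|_\infty\le T$.*

*Proof.* (i) We have
$$\mathcal M=\{(T+\alpha,T+\beta):\ \alpha,\beta\in\mathbf Z_{>0},\ \alpha\beta>T^2\}.$$
This set is closed upwards and has finitely many minimal elements. Its convex hull is thus a polyhedron with recession cone $\mathbf R^2_+$. Let $f(\alpha)$ be the least $\beta$ with $(T+\alpha,T+\beta)\in\operatorname{conv}\mathcal M$. For positive integers $\alpha$,
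$$T^2/\alpha\le f(\alpha)\le T^2/\alpha+1 .$$

Put $h=4\sqrt T$ and divide $[T,2T]$ into $\sqrt T/8$ intervals $[\alpha-h,\alpha+h]$. If $f$ were affine on one of them, then
$$f(\alpha)\ \ge\ \frac12\Big(\frac{T^2}{\alpha-h}+\frac{T^2}{\alpha+h}\Big)\ \ge\ \frac{T^2}\alpha+\frac{T^2h^2}{\alpha^3}\ \ge\ \frac{T^2}\alpha+2,$$
which is impossible. So $\operatorname{conv}\mathcal M$ has at least $\sqrt T/8$ vertices.

The inequalities $M'y\ge\frac12$ for the vertices $M$, together with the bounds, define $Y$. Each vertex $M$ is the unique minimizer of $M'y$ for some $y>0$. Scale this $y$ so that $M'y=\frac12$. Then $y\in(0,1)^2$, and no other defining inequality is tight at $y$. Hence $Y$ has at least $\sqrt T/8$ edges. By Lemma 3, $Y$ is a section of $K^{(1)}$, which must have at least as many facets.

(ii) By Lemma 3, $p\notin K^{(1)}$, while $\tilde p=(q^*,\frac1{4T},\frac1{4T})\in K^{(1)}$. An integral inequality violated by $p$ is violated by at least $\frac12$. Thus $\frac12\le c'(p-\tilde p)\le\|c\|_\infty/(2T)$.

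(iii) The inequalities $y\ge0$ and $y_1+y_2\le0$ are cuts of $\bar K$. Together with Lemma 1 they give both $\theta\le-\frac12$ and $\theta\ge\frac12$, so the closure is empty. If $c'x\le d$ is a cut of $\bar K$ with $\|c\|_\infty\le T$, then $c$ is not exceptional. The point supplied by Lemma 2 lies in $\bar K$, and therefore $d\ge\lceil c'p\rceil$. $\square$

The long cuts remove only a very thin layer from $K$. Part (iii) shows that they can nevertheless decide whether a single round refutes the program.

## 3 Chvátal-Gomory cuts of bounded length

In this section we determine how much is lost when long cuts are forbidden. For a bound $H$, let $K_H^{(0)}=K$. Let $K_H^{(t+1)}$ consist of the points of $K_H^{(t)}$ that satisfy all its cuts with $\|c\|_\infty\le H$.

### 3.1 Short cuts from Diophantine approximation

Let $K$ be any set of the form (1). It is known that finitely many cuts define a polytope inside $K$, and the proofs use Diophantine approximation and compactness [7, 2]. We give an explicit family of such cuts, all of polynomial length.

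Fix an integer $N\ge2$, of polynomial length, that exceeds every diagonal entry of $F(x)$ on the cube. Let $w\in\mathbf Z^m$ and let $e_j$ be a unit vector. For $x\in K$, expanding $(Nw\pm e_j)'F(x)(Nw\pm e_j)\ge0$ gives
$$N\,w'F(x)w\pm2\,w'F(x)e_j\ \ge\ -F(x)_{jj}/N\ >\ -1 .$$
The left side is an affine function of $x$ with integer coefficients. We obtain the cuts
$$N\,w'F(x)w\pm2\,w'F(x)e_j\ \ge\ 0 .\tag{3}$$

**Lemma 4** *Let $P$ be the set of points of the cube that satisfy (3) for all $j$ and all $w\in\mathbf Z^m$ with $\|w\|_\infty\le(mN)^m$. Then $K^{(1)}\subseteq P\subseteq K$.*

*Proof.* The first inclusion holds because $P$ is defined by cuts. Suppose that $x\in P$ and that the least eigenvalue of $F(x)$ is $-\tau<0$. Put $X=F(x)+\tau I$, and choose $z$ with $Xz=0$ and $\|z\|_\infty=1$.

By Dirichlet's theorem there are an integer $1\le\mu\le(mN)^m$ and a vector $w\in\mathbf Z^m$ with $\|w-\mu z\|_\infty<1/(mN)$. Then $\|w\|_\infty=\mu$, so $w\ne0$ and (3) applies to $w$. In particular $w'F(x)w\ge0$, and hence $w'Xw>0$. Since $|w_j|\le w'w$, (3) also gives
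$$|w'Xe_j|\ \le\ \tfrac N2\,w'F(x)w+\tau|w_j|\ \le\ \tfrac N2\,w'Xw\qquad\text{for all } j.$$
Consequently,
$$w'Xw=w'X(w-\mu z)\ \le\ \|w-\mu z\|_1\cdot\tfrac N2\,w'Xw\ <\ \tfrac12\,w'Xw,$$
a contradiction. $\square$

After one round of short cuts we may therefore continue as in linear programming.

**Theorem 2** *For every set $K$ of the form (1) there is an $H$, with $\log H\le\operatorname{poly}(\sigma)$, such that $K_H^{(t+1)}\subseteq K^{(t)}$ for all $t\ge0$.*

*Proof.* We recall a standard fact [15]. Let $\{x:Ax\le b\}$ be a nonempty polytope with integer data and $|A_{ij}|\le\Delta$. Each of its cuts comes from a multiplier $\lambda\ge0$ with at most $n$ nonzero entries. The cut is implied by $Ax\le b$ together with the cut from $\lambda-\lfloor\lambda\rfloor$. So the closure is defined by cuts with $\|c\|_\infty\le n\Delta$.

The polytope $P$ of Lemma 4 is defined by cuts of $K$ with coefficients at most $\Delta=2^{\operatorname{poly}(\sigma)}$. By Eisenbrand and Schulz [9], every polytope in the cube reaches its integer hull within $t_0=O(n^2\log n)$ rounds. Take $H=n^{t_0}\Delta$. Induction gives $K_H^{(t+1)}\subseteq P^{(t)}$ for $t\le t_0$, and hence for all $t$. Finally, $P\subseteq K$ implies $P^{(t)}\subseteq K^{(t)}$. $\square$

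By Theorem 1(iii), the extra round cannot be avoided even when $2^{\Omega(n)}$ bits are allowed.

### 3.2 Cuts that define the whole closure

We now show that the doubly exponential growth in Theorem 1 is the worst possible. We use the following theorem of Khachiyan and Porkolab [12]. Let a convex set in $\mathbf R^\kappa$ be defined by a formula with one block of $n$ quantified real variables. Suppose that the polynomials in the formula have degree at most $D\ge2$ and integer coefficients of length at most $\ell$. If the set contains an integer point, then it contains one of length $\ell D^{O(\kappa^4n)}$. The bound does not depend on the number of polynomials.

**Theorem 3** *For every set $K$ of the form (1), the closure $K^{(1)}$ is defined by cuts of length $2^{\operatorname{poly}(\sigma)}$. In particular, it has at most $2^{2^{\operatorname{poly}(\sigma)}}$ facets.*

*Proof.* Let $P_\ell$ be the set defined by all cuts with $\|(c,d)\|_\infty\le2^\ell$. By Lemma 4 there is an $\ell_0=\operatorname{poly}(\sigma)$ with $P_{\ell_0}\subseteq K$. We construct $\ell_0\le\ell_1\le\dots\le\ell_{m+1}$, with $\ell_{r+1}\le2^{\operatorname{poly}(\sigma)}\ell_r$, such that
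$$x\in P_{\ell_r}\ \text{ and }\ \operatorname{rank}F(x)<r\quad\Longrightarrow\quad x\in K^{(1)}.\tag{4}$$
The case $r=0$ is vacuous, and the case $r=m+1$ proves the theorem.

Assume (4) for $r$. Let $\bar x\in P_{\ell_r}$ have $\operatorname{rank}F(\bar x)\le r$ and violate a cut $c'x\le d$. It suffices to show that $\bar x$ also violates a cut of length $2^{\operatorname{poly}(\sigma)}\ell_r$.

Write $\bar x$ as a convex combination, with positive weights, of at most $n+1$ vertices $v_j$ of $P_{\ell_r}$. All the $F(v_j)$ are positive semidefinite, so their ranges lie in the range of $F(\bar x)$. One of these vertices, say $v$, violates the cut. By (4), $\operatorname{rank}F(v)\ge r$. Hence $F(v)$ and $F(\bar x)$ have the same range.

The vertices have length $\operatorname{poly}(\sigma)\ell_r$, so the nonzero eigenvalues of the rational matrix $F(v)$ are at least $2^{-\operatorname{poly}(\sigma)\ell_r}$. Thus, for some $\delta=2^{-\operatorname{poly}(\sigma)\ell_r}$ and all $j$,
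$$F\big(v+\delta(v-v_j)\big)=(1+\delta)F(v)-\delta F(v_j)\succeq0 .$$
Both $v+\delta(v-v_j)$ and $v_j$ therefore satisfy $c'x<d+1$. Since $c'v>d$, the numbers $\alpha_j=c'v_j-d$ lie in $(-1/\delta,1)$. The denominator of $\alpha_j$ divides the common denominator of $v_j$. So each $\alpha_j$ has length $\operatorname{poly}(\sigma)\ell_r$.

Now consider the convex set
$$\{(\tilde c,\tilde d)\in\mathbf R^{n+1}:\ \tilde c'x<\tilde d+1\ \text{ for all }x\in K,\quad \tilde c'v_j-\tilde d=\alpha_j\ \text{ for all } j\}.$$
It contains the integer point $(c,d)$. Express the condition $x\in K$ by the principal minors of $F(x)$, which have degree at most $m$ and coefficients of polynomial length. The theorem of [12] gives an integer point of length $2^{\operatorname{poly}(\sigma)}\ell_r$ in this set. That point is a cut, and $\tilde c'\bar x-\tilde d=c'\bar x-d>0$. $\square$

### 3.3 Cuts from constraints with continuous variables

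Some semidefinite constraints, such as the eigenvalue constraints in Section 2.4 of [3], involve continuous auxiliary variables. The relaxation $K$ is then the projection of the feasible set onto the binary variables. Theorem 2 fails in this setting.

Let $r\ge3$, $B=4r$ and $U=2^{2^r}$. Take $n=8r^2$ variables $x_{ji}\in[0,1]$, with $1\le j\le r$ and $1\le i\le2B$, and put $w_j=\sum_ix_{ji}-B$. Define $K$ by
$$w\ge0,\qquad w_1\le\tfrac12,\qquad w_{j+1}\le\tfrac12+Uw_j\quad(1\le j<r).\tag{5}$$
Each of the last constraints can be written with continuous variables $v,z_0,\dots,z_r$ by a standard tower construction [1]:
$$v\ge w_{j+1}-\tfrac12,\qquad 2z_0=v,\qquad \begin{bmatrix}v&z_i\\ z_i&z_{i+1}\end{bmatrix}\succeq0\quad(0\le i<r),\qquad z_r\le w_j .$$
Indeed, the blocks force $v\ge0$ and $z_i\ge2^{-2^i}v$, and they hold when $z_i=2^{-2^i}v$ for all $i$. So $K$ is the projection of an SDP of order $O(n)$ with integer entries of size $O(r)$.

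**Theorem 4** *The closure of the set (5) is its integer hull, on which $w=0$. For $H=U/n$, however, $K_H^{(r-1)}$ contains a point with $w_r=\frac12$. Thus the rank-1 inequality $w_r\le0$ needs at least $\sqrt{n/8}$ rounds of cuts with $\|c\|_\infty\le H$.*

*Proof.* The cuts $w\ge0$, $w_1\le0$ and $w_{j+1}\le Uw_j$ force $w=0$. The points of the cube with $w=0$ form a product of hypersimplices, which is an integral polytope contained in $K$. This proves the first statement.

For $w\in[0,B]^r$ define $x(w)$ by $x(w)_{ji}=\frac12+w_j/(2B)$, and let
$$S_t=\{w:\ x(w)\in K,\ \ w_1=\dots=w_t=0,\ \ \max_jw_j\le B-4t\}.$$
We show by induction that $x(S_t)\subseteq K_H^{(t)}$ for $0\le t\le r-1$. This suffices, since $\frac12e_r\in S_{r-1}$. The case $t=0$ is clear.

Let $w\in S_{t+1}\subseteq S_t$, and let $c'x\le d$ be a cut of $K_H^{(t)}$ with $\|c\|_\infty\le H$. Let $\gamma_j$ be the mean of $c_{j1},\dots,c_{j,2B}$. Then
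$$c'x(w)=c'x(0)+\sum_{j\ge t+2}\gamma_jw_j .$$

Suppose first that $\gamma_j\ge\frac12$ for some $j\ge t+2$. Put $\eta=B/U\le\frac12$ and
$$\hat w=w+3e_j+\eta(e_{t+1}+\dots+e_r).$$
We have $\hat w_{t+1}=\eta$, $\max_i\hat w_i\le B-4t$, and $U\hat w_i\ge B$ for all $i\ge t+1$. So $\hat w\in S_t$, and $c'x(\hat w)<d+1$ by induction. Moreover $c'x(\hat w)-c'x(w)\ge\frac32-rH\eta=1$. Hence $c'x(w)<d$.

Suppose next that $\gamma_j<\frac12$ for all $j\ge t+2$. Let $\bar x$ be a 0-1 point that selects the $B$ largest coefficients of $c$ in each group $j$. It is an integer point of $K$, so it survives every round and $c'\bar x\le d$. Let $\mu_j$ be the $B$-th largest coefficient in group $j$. Then
$$c'\bar x-c'x(0)=\frac12\sum_{j,i}|c_{ji}-\mu_j|\ \ge\ B\sum_j|\gamma_j-\mu_j| .$$
For $j\ge t+2$ we have $|\gamma_j-\mu_j|\ge\max(\gamma_j,0)$, because $\mu_j$ is an integer and $\gamma_j<\frac12$. Since $0\le w_j\le B$, it follows that $c'x(w)\le c'\bar x\le d$. $\square$

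## 4 Chvátal-Gomory closures for the TSP

Let $A=(A_e)$ be the vector of edge variables on $\nu$ cities. Let $\mathcal D$ be the polytope given by $0\le A_e\le1$ and the degree equations, and let $\mathcal S\subseteq\mathcal D$ be the subtour elimination polytope. We consider closed convex sets $C$ with $\mathcal S\subseteq C\subseteq\mathcal D$. The algebraic connectivity relaxation is one of them, by a result of Goemans and Rendl [10].

### 4.1 A valid constraint with a doubly exponential closure

We place the example of Section 2 on a face of $\mathcal D$ that contains no tour. Let $\nu\ge76$, $k=\lfloor(\nu-68)/8\rfloor$ and $n=2k+11$.

Start with $24$ cities $L_i,R_i,\bar L_i,\bar R_i$, where $i\in\mathbf Z_6$. The edges $L_i\bar L_i$ and $R_i\bar R_i$ are *fixed*, meaning that they have value $1$. The other edges have the values
$$L_iR_i:\ \alpha,\qquad L_iR_{i+1}:\ 1-\alpha,\qquad \bar L_i\bar R_{i+3}:\ \beta,\qquad \bar L_i\bar R_{i+4}:\ 1-\beta .$$

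Replace the edge $L_0\bar L_0$ by a chain of $n$ diamonds and $\nu-24-4n$ single cities, joined by fixed edges. The $j$-th diamond has cities $v_1,v_2,v_3,v_4$, and is attached to the chain at $v_1$ and $v_4$. Its edge $v_2v_3$ is fixed. Its edges $v_1v_2$ and $v_3v_4$ have value $x_j$, and its edges $v_1v_3$ and $v_2v_4$ have value $1-x_j$. All edges not mentioned are *absent* and have value $0$.

Denote the resulting vector by $A(x,\alpha,\beta)$, and put
$$\phi(A)=\sum_{e\text{ fixed}}(1-A_e)+\sum_{e\text{ absent}}A_e .$$
The function $\phi$ is nonnegative on $\mathcal D$. The edges that are neither fixed nor absent form disjoint even cycles. The degree equations therefore show that the face $\phi=0$ of $\mathcal D$ consists exactly of the vectors $A(x,\alpha,\beta)$ with $(x,\alpha,\beta)\in[0,1]^{n+2}$.

**Lemma 5** *Every tour has $\phi\ge1$. If $x\in[0,1]^n$ and $(\alpha,\beta)$ is the midpoint of a side of the unit square, then $A(x,\alpha,\beta)\in\mathcal S$.*

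*Proof.* At an integer point of the face, each diamond is a path. The edges in use are $L_iR_{i+a}$ and $\bar L_i\bar R_{i+b}$ for some $a\in\{0,1\}$ and $b\in\{3,4\}$. The cycle through $L_i$ next meets an $L$-city at $L_{i+a-b}$. Since $b-a\in\{2,3,4\}$ does not generate $\mathbf Z_6$, the point is not a tour.

For the second statement we may assume, by convexity, that $x$ is integral. Shifting the indices of the $R$- and $\bar R$-cities by $3$ exchanges the roles of $\alpha$ and $\beta$, so we may also assume $\alpha=\frac12$.

The support is then a $12$-cycle of weight $\frac12$, with six paths of weight $1$ that match cities at distance $5$ on the cycle. A cut that does not split the cycle crosses some path twice. A cut that crosses the cycle at least four times has weight at least $2$. Any other cut splits the cycle into two arcs, one of which has at most six cities. Some city of that arc is matched outside the arc, so the weight is again at least $2$. $\square$

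Let $F$ and $K$ be those of Section 2.1, and let $x_j(A)$ be the variable of the edge $v_1v_2$ in the $j$-th diamond. Inspecting the blocks shows that $F(x)+200I\succeq0$ on the cube. By Lemma 5, every tour satisfies
$$F(x(A))+200\,\phi(A)\,I\succeq0 .\tag{6}$$
This constraint has $O(\nu)$ blocks of order at most two, and integer entries of size $O(\nu)$.

**Theorem 5** *Let $\nu\ge76$ and $k=\lfloor(\nu-68)/8\rfloor$. Let $C$ be closed and convex with $\mathcal S\subseteq C\subseteq\mathcal D$, and let $\hat C$ be the set of points of $C$ that satisfy (6). Then $\hat C^{(1)}$ has at least $2^{2^{k+1}-3}$ facets. Moreover, there is a half-integral point of $\hat C\setminus\hat C^{(1)}$ such that every integral inequality separating it from $\hat C^{(1)}$ has a coefficient of absolute value at least $2^{2^{k+2}-2}$.*

*Proof.* We claim that $A(x,\frac12,\frac12)\in\hat C^{(1)}$ if and only if $x\in K^{(1)}$.

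For the forward implication we lift cuts from the face, as in [7]. Let $c'x\le d$ be a cut of $K$. If $A\in\hat C$ and $\phi(A)=0$, then $x(A)\in K$. So $\phi$ is positive on the compact set $\{A\in\hat C:c'x(A)\ge d+1\}$. Hence $c'x(A)-N\phi(A)\le d$ is a cut of $\hat C$ for every large integer $N$. On the face it reads $c'x\le d$.

Conversely, take a cut of $\hat C$. On the face it reads $c'x+g_1\alpha+g_2\beta\le d$, with integer data. One of the four midpoints $(\alpha,\beta)$ satisfies $g_1\alpha+g_2\beta\ge\bar g$, where $\bar g=\lceil(g_1+g_2)/2\rceil$. For this midpoint, Lemma 5 gives $A(x,\alpha,\beta)\in\hat C$ for every $x\in K$. Therefore $c'x\le d-\bar g$ is a cut of $K$. It follows that $A(x,\frac12,\frac12)$ satisfies the original cut whenever $x\in K^{(1)}$. This proves the claim.

The set $\hat C^{(1)}$ is a polytope [7] that has $K^{(1)}$ as a section, so the facet bound follows from Theorem 1(i).

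The half-integral point $A(p,\frac12,\frac12)$ lies in $\hat C\setminus\hat C^{(1)}$. With $\tilde p$ as in the proof of Theorem 1(ii), the point $A(\tilde p,\frac12,\frac12)$ lies in $\hat C^{(1)}$. The two points differ in eight coordinates, by $1/(4T)$ in each. A separating integral inequality is violated by at least $\frac12$, so it has a coefficient of absolute value at least $T/4$. $\square$

### 4.2 The order of a constraint that imposes connectivity

A constraint of order $O(k)$ can thus have $2^{2^k}$ irredundant rank-1 cuts. One might hope to obtain the subtour inequalities from a constraint much smaller than the $\nu\times\nu$ constraint of [3, 6]. We rule this out by combining the parity construction of Kaibel and Weltge [11] with a theorem of Warren [16]. The theorem implies that $\kappa\ge m$ real quadratic polynomials in $m$ variables have at most $(8e\kappa/m)^m$ strict sign patterns.

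**Lemma 6** *Let $\nu\ge32$, and let $G(A)\succeq0$ be a real affine semidefinite constraint of order $m$, in the edge variables alone, that every tour satisfies. If all subtour inequalities have finite rank with respect to $\{A\in\mathcal D:G(A)\succeq0\}$, then $m>(\nu-3)/16$.*

*Proof.* Cuts never remove integer points, so every disconnected 2-factor violates the constraint.

Arrange $\lfloor\nu/2\rfloor$ pairs of cities in a circle, and join consecutive pairs by either the parallel or the crossed matching. Keep one junction parallel, and insert the remaining city there if $\nu$ is odd. The other $\kappa=\lfloor\nu/2\rfloor-1\ge15$ junctions are described by $z\in\{0,1\}^\kappa$, where $z_j=1$ means crossed. The resulting 2-factor $A(z)$ is affine in $z$, and it is a tour exactly when $\sum_jz_j$ is odd.

Write $G(A(z))=G_0+\sum_jz_jG_j$. For each $z$ of even weight choose $v$ with $v'G(A(z))v<0$. Flipping any one $z_j$ makes this quantity nonnegative. So $v'G_jv$ is positive if $z_j=0$ and negative if $z_j=1$. The $\kappa$ forms $v'G_jv$ thus have at least $2^{\kappa-1}$ strict sign patterns. If $m\le\kappa/8$, Warren's bound is at most $(64e)^{\kappa/8}<2^{\kappa-1}$. Hence $m>\kappa/8\ge(\nu-3)/16$. $\square$

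## 5 Conclusion

For 0-1 SDPs with integer data and no continuous variables, the closure has doubly exponentially many facets in the worst case, and its cuts can require exponentially many bits. Cuts of polynomial length recover all of their strength at the price of one additional round. Continuous auxiliary variables can raise that price to $\Omega(\sqrt n)$ rounds.

Several gaps remain. The top exponent is linear in $n$ in Theorem 1, but polynomial in the input length in Theorem 3. We do not know whether $\sqrt n$ is the right order in Theorem 4. Finally, the constraint (6) was built for the purpose, and we do not know whether the closure of the algebraic connectivity relaxation alone needs long cuts.
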